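# Forced Orientations: a Tight Lower Bound for Every Min-Max One-Inclusion Graph Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-inclusion graph algorithm predicts by orienting a graph of labelings so that the largest out-degree is as small as possible. Warmuth (2004) conjectured that it is an optimal PAC learner. Aden-Ali et al. (2023a) showed that a badly chosen orientation can fail, which left open whether a well chosen one always succeeds. We show that it does not. For every $d$ we construct a class of VC dimension $O(d)$ on which *every* choice of min-max orientations has error $\Omega(d/(\delta n))$ with probability greater than $\delta$. This holds even if the choice is randomized, fractional, or made with knowledge of the distribution and the target. The bound matches Markov's inequality, and its dependence on $\delta$ is exponentially worse than that of any empirical risk minimizer. The proof treats orientation as a transport problem with a quadratic penalty on loads. It uses the monotonicity of the optimal loads to certify that a parity check on the sample forces a mistake. We also show that every class of VC dimension $d$ has orientations of out-degree at most $2d$ that are PAC-optimal.

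## 1 Introduction

A learner with small expected error can still perform badly on a noticeable fraction of its training sets. Whether the natural learners with optimal expected error are also optimal with high probability is an old question in learning theory.

Let $\mathcal H$ be a class of subsets of a countable domain $\mathcal X$, with VC dimension $d$. The learner receives a sample $S$ of $n$ independent points from a distribution $P$, labeled by a target $h^*\in\mathcal H$. Its error $\mathrm{err}(S)$ is the probability that it mislabels a fresh point. The best error that can be guaranteed with probability $1-\delta$ has order
$$\frac{d+\log(1/\delta)}{n}\tag{1}$$
(Hanneke, 2016). Every empirical risk minimizer (ERM) comes close, with error $O((d\log n+\log(1/\delta))/n)$ (Blumer et al., 1989).

**The one-inclusion graph algorithm.** The algorithm of Haussler, Littlestone and Warmuth (1994) has expected error at most $d/(n+1)$. Markov's inequality turns this into error at most $d/(\delta n)$ with probability $1-\delta$. Warmuth (2004) conjectured that the algorithm in fact achieves (1).

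The algorithm is not fully specified, because a graph may have many optimal orientations. Aden-Ali et al. (2023a) used this freedom to build orientations for which Markov's inequality is tight. However, their basic example, the class of singletons, also has optimal orientations that achieve (1). The existential form of the conjecture therefore remained open:

> *Can the ties among optimal orientations always be broken so that the algorithm is an optimal PAC learner?*

### 1.1 Model and Our Contributions

For $Z\in\mathcal X^{n+1}$, the one-inclusion graph $G_Z$ has the labelings $\mathcal H|_Z\subseteq\{0,1\}^{n+1}$ as its vertices. Two labelings are adjacent if they differ in exactly one coordinate. When the points of $Z$ are distinct, we identify the labeling by $h$ with the *trace* $h\cap Z$.

> **Definition 1.1.** An *assignment* $\pi$ on a finite graph $G$ divides each edge $e=\{v,v'\}$ into nonnegative shares with $\pi_{ev}+\pi_{ev'}=1$. The *load* of a vertex and the optimal maximum load are
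> $$w_v=\sum_{e\ni v}\pi_{ev},\qquad \mu(G)=\min_\pi\max_v w_v .$$
> An assignment is *min-max* if all its loads are at most $\lceil\mu(G)\rceil$.

An integral assignment is an orientation, and its loads are the out-degrees. By the integrality of flows, $\lceil\mu(G)\rceil$ is the least possible maximum out-degree. The definition therefore covers optimal orientations, optimal fractional orientations, and their mixtures. Haussler et al. (1994) proved that $\mu(G_Z)$ never exceeds the VC dimension.

A *one-inclusion graph algorithm* fixes an assignment on $G_Z$ for each multiset $Z$. Given $S$ and a test point $x$, it takes $Z=(S,x)$. If only one vertex agrees with the training labels, the algorithm predicts with that vertex. Otherwise two vertices agree, and they form an edge $e=\{v,v'\}$. The algorithm then predicts with $v'$ with probability $\pi_{ev}$, and with $v$ otherwise. Thus $w_v$ is the expected number of leave-one-out mistakes when the target is $v$. The algorithm is *min-max* if all its assignments are.

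**A lower bound for every orientation.** Our main result, Theorem 4.2, answers the question in the negative. For each $d$ there is a single class, consisting of unions of $O(d)$ intervals, on which every min-max algorithm has error $\Omega(d/(\delta n))$ with probability greater than $\delta$. The distribution is uniform, the target is the empty set, and the bad samples are the same for all algorithms. For example, at $\delta=n^{-1/2}$ and constant $d$, every min-max algorithm has error $\Omega(n^{-1/2})$, whereas every ERM has error $O(\log n/n)$.

**Prices from regularized transport.** Since we cannot choose the orientation, the graph itself must force the mistakes. Our certificate for this resembles the analysis of regularized transport weights by Guo et al. (2026). Under a quadratic penalty, the optimal loads of a transport problem act as prices, and these prices move monotonically when the instance grows. For orientations, this lets us certify that an edge is forced by computing prices in a convenient subgraph. Our main technical contribution is a family of switches that pass a high price along, or block it, according to whether a given point was sampled. With these switches, a class of constant VC dimension runs a branching program on the sample.

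**An optimal algorithm with slack.** Theorem 4.3 shows that the failure comes from minimizing the out-degree. For every fixed $\gamma\in(0,1]$, every class of VC dimension $d$ has a deterministic one-inclusion graph algorithm with out-degree at most $\lceil(1+\gamma)d\rceil$ that achieves (1).

## 2 Related Work

**Lower bounds for one-inclusion graph algorithms.** The closest work is Aden-Ali et al. (2023a). For any VC class with arbitrarily large star sets, they construct *some* orientations of out-degree $O(d)$ with a Markov-type tail. They coordinate the mistakes through Varshamov–Tenengolts codes. We borrow from them the idea that the bad samples should form a code, and we use an extended Hamming code. Their code is evaluated by an adversary who orients the graph. Ours must be evaluated by the class, within a constant VC dimension. Larsen, Pabbaraju and Shetty (2026) prove a lower bound for uniformly random optimal orientations when an adversary adds points to the sample. Our samples are i.i.d.

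**Optimal PAC learners.** The rate (1) is attained by majority votes of ERMs (Hanneke, 2016) and by bagging (Larsen, 2023). It is also attained by aggregating one-inclusion predictors trained on prefixes of the sample (Aden-Ali et al., 2023b). Theorem 4.3 follows from this last result by symmetrization and rounding. For intersection-closed classes, the closure algorithm is PAC-optimal (Darnstädt, 2015), and Warmuth (2004) observed that it corresponds to an orientation. Min-max orientations also underlie the standard multiclass learners (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). Our lower bound applies to those one-inclusion predictors, since binary classes are a special case.

**Transport and load balancing.** Guo et al. (2026) prove that regularized transport is supermodular in the set of available points. Their key step is that adding a point never increases another point's optimal load. Lemma 3.1(ii) is the counterpart for adding demand, and we prove it by their exchange argument. For graphs, the facts in Lemma 3.1 go back to Fujishige (1980) and Hajek (1990), and we claim no novelty for them. Asilis et al. (2024) develop the view of one-inclusion learning as a regularized matching problem.

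## 3 Regularized Transport Objective and Forced Edges

An assignment transports one unit of mass from each edge to its endpoints. Consider the objective
$$\min_\pi\ \sum_v w_v^2 .\tag{2}$$
Up to scaling, this is the regularized transport objective of Guo et al. (2026), with cost zero between an edge and its endpoints and infinite cost elsewhere. By strict convexity, all minimizers have the same loads. We call these loads *prices* and denote them by $p_G(v)$.

In the Cartesian product $G\,\square\,G'$, every edge is a copy of an edge of one factor. Assignments on the factors therefore define a *product assignment*, whose loads are the sums of the loads in the factors.

**Lemma 3.1.** *Let $G$ and $G'$ be finite graphs.*

*(i) The largest price in $G$ is $\mu(G)$. The set $U$ of vertices with this price spans exactly $\mu(G)|U|$ edges.*

*(ii) If $G'$ is a subgraph of $G$, then $p_{G'}(v)\le p_G(v)$ for every vertex $v$ of $G'$.*

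*(iii) $p_{G\square G'}(v,v')=p_G(v)+p_{G'}(v')$.*

By (i), minimizing (2) is itself a min-max rule. Its prices also constrain every other min-max rule.

**Theorem 3.2.** *Let $k$ be an integer with $\mu(G)\le k$, and let $\{h,v\}$ be an edge of $G$. If $p_{G-h}(v)\ge k$, then every min-max assignment on $G$ gives this edge entirely to $h$.*

When $h$ is the target, such an edge is a mistake that no tie-breaking can avoid. Both results are proved in Appendix A.

## 4 Our Construction and Tail Guarantees

### 4.1 The hard class

The class is a union of $K$ *petals*, which meet in a square containing the target. Each petal tests a parity condition on the sample. A petal that passes its test has no spare capacity and pushes $d$ edges onto the target. A petal that fails absorbs its edges to the target.

Fix $d\ge1$, $n$ and $K=2^r$ with $2\le K\le n/4$. Let $P$ be uniform on $\{1,\dots,n^3\}$, and put $M=\lceil6\ln n\rceil$ and $m=\lceil\sqrt n\rceil$. We call the elements of $\mathbb F_2^r$ *colors*.

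**Cells.** Reserve the following disjoint intervals of the domain. Appendix B checks that they fit for the parameters we use.

- Three *small cells* $s,t,u$, each with $n^2$ points.
- For each color $c$, *handles* $R_{c,1},\dots,R_{c,d}$, *loops* $B_{c,1},\dots,B_{c,d}$, and a *marker* $A_c$. These are the *private cells* of $c$.
- For each $j\in\{1,\dots,17\}$, consecutive *address cells* $I_{j,1},\dots,I_{j,m}$.

The private and address cells have $Mn^2$ points each and are called *long*. The *front* of a handle consists of its first $n^2$ points. Let $R$ be the union of the handles, and let $\mathrm{col}(y)$ be the color of the handle containing $y\in R$.

The class depends on a pair $(a,b)\in\mathbb F_2^r\times\mathbb F_2$, chosen in Appendix B. A color $c$ is *active* on a set $Z$ if
$$\sum_{y\in Z\cap R}\big(\mathrm{col}(y)+c\big)=a+bc .\tag{3}$$
Points of color $c$ contribute zero to this sum. The test for $c$ therefore never reads the private cells of $c$.

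**Switching graphs.** In a *switching graph*, each edge is either a *wire* or a *switch* labeled $y$ or $\bar y$ for some point $y$. Given $Z$, a switch $y$ is *on* if $y\in Z$, and a switch $\bar y$ is on if $y\notin Z$. Wires are always on. The *live subgraph* consists of all vertices and the edges that are on.

**Lemma 4.1.** *For each color $c$ there is a switching graph $\Gamma_c$, contained in the grid $\{0,1\}\times\{0,\dots,m\}^{17}$, with the following properties.*

*(i) Its only vertex with first coordinate $0$ is the origin $\rho$. The only edge at $\rho$, called the stem, is a wire.*

*(ii) No two switches share a vertex. Every switch refers to a handle point whose color is not $c$.*

*(iii) For every $Z$, each component of the live subgraph has at most one cycle. The component of $\rho$ has a cycle if and only if $c$ is active on $Z$.*

**Networks.** We next turn $\Gamma_c$ into a class of sets. Index the grid coordinates by $j=0,\dots,17$ and put $I_{0,1}=A_c$. The *address* of a vertex $v$ is
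$$\alpha(v)=\bigcup_{j}\ \bigcup_{1\le l\le v_j}I_{j,l}.$$
Suppose that an edge increases coordinate $j$ of $v$ by one. Its addresses are the sets $\alpha(v)\cup J$, where $J$ is a prefix of $I_{j,v_j+1}$. Throughout, prefixes and suffixes may be empty or full.

Write $\langle E_1,\dots,E_k\rangle$ for the family of all $2^k$ unions of the sets $E_i$, and put $Q=\langle s,t\rangle$. Each edge $e$ and vertex $v$ of $\Gamma_c$ has a family of sets called its *fiber*. Wires, and vertices that meet no switch, have fiber $Q$. The other fibers are as follows.

| Label of $e$ | Fiber $F(e)$ | Fiber $F(v)$ at both endpoints |
|---|---|---|
| $y$ | $\langle s,\{y\}\rangle$ | $\langle s,t,\{y\}\rangle$ |
| $\bar y$ | $\{q\cup u\cup\{y\}:q\in Q\}$ | $Q\cup F(e)$ |

The *network* $\mathcal W_c$ consists of all sets $\alpha\cup f$, where $\alpha$ is an address of a vertex or edge of $\Gamma_c$ and $f$ belongs to the fiber of that vertex or edge.

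**Petals.** The *lollipop* $\mathcal L_{c,i}$ consists of the prefixes of $R_{c,i}$ and the sets $R_{c,i}\cup J$, where $J$ is a prefix or a suffix of $B_{c,i}$. Define the petals and the class by
$$\mathcal P_c=\{\ell_1\cup\dots\cup\ell_d\cup\omega:\ \ell_i\in\mathcal L_{c,i},\ \omega\in\mathcal W_c\},\qquad \mathcal H_{d,n,K}=\bigcup_c\mathcal P_c .$$
The class contains $\emptyset$. Each member uses at most $2d$ intervals for its lollipops, $18$ for its address and $4$ for its fiber.

### 4.2 Tail guarantees

Placing the classes $\mathcal H_{d,n,K}$ on disjoint blocks of integers gives one class that is hard for all $n$ and $\delta$ at once.

**Theorem 4.2.** *There is an absolute constant $n_0$ such that the following holds. For every $d\ge1$ there is a class $\mathcal H_d$ on $\mathbb N$ that contains $\emptyset$ and consists of unions of at most $2d+22$ intervals, so its VC dimension is at most $4d+44$. For all $n\ge n_0$ and*
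$$\frac{d\ln n}{n}\le\delta<\frac1{800},$$
*there are a uniform distribution $P$ and a set of samples of $P^n$-probability greater than $\delta$ on which every min-max one-inclusion graph algorithm for $\mathcal H_d$, with target $\emptyset$, satisfies*
$$\mathrm{err}(S)\ge\frac{d}{4800\,\delta n}.$$

Markov's inequality gives the matching upper bound $48d/(\delta n)$. Taking $n=\lfloor d/(5000\,\varepsilon\delta)\rfloor$ shows that every min-max algorithm has sample complexity $\Theta(d/(\varepsilon\delta))$ on $\mathcal H_d$. This holds for $\delta<1/800$ and $\varepsilon\le c_0/\ln(d/\delta)$, where $c_0>0$ is an absolute constant. The proof, in Appendix B, uses only samples with distinct points. It therefore also covers the convention in which repeated points are merged before the graph is built.

The tail improves once the out-degree only has to be close to the VC dimension.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds. Let $\mathcal H$ have VC dimension $d\ge1$, and let $\gamma\in(0,1]$. There is a deterministic one-inclusion graph algorithm with all out-degrees at most $\lceil(1+\gamma)d\rceil$ such that, for every $n$, $P$, target and $\delta\in(0,1)$, with probability at least $1-\delta$,*
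$$\mathrm{err}(S)\le\frac{C}{\gamma^2}\cdot\frac{d+\ln(3/\delta)}{n}.$$

The choice $\gamma=1$ gives a PAC-optimal algorithm with out-degree at most $2d$. The choice $\gamma=1/d$ gives an exponential tail with out-degree at most $d+1$. The proof is in Appendix C.

## 5 Conclusion

No tie-breaking rule makes the min-max one-inclusion graph algorithm an optimal PAC learner. In the worst case, none improves on Markov's inequality by more than a constant factor. If the out-degree need only be $O(d)$, a PAC-optimal choice of orientations always exists.

We leave two questions open. The range of $\delta$ in Theorem 4.2 stops a factor $\ln n$ short of the point where Markov's bound becomes vacuous. We also do not know whether Theorem 4.3 has an analogue with out-degree at most $d$ and no slack.

## Appendix A: Proofs from Section 3

*Proof of Lemma 3.1.* Problem (2) minimizes a differentiable convex function over a product of simplices. Hence $\pi$ is optimal if and only if, for every edge $e=\{v,v'\}$,
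$$\pi_{ev}>0\ \Longrightarrow\ w_v\le w_{v'}.\tag{4}$$

(i) Let $p^*$ be the largest price. By (4), the set $U$ receives nothing from edges that leave it. It therefore spans exactly $p^*|U|$ edges. Every assignment then has a load of at least $p^*$ in $U$, so $\mu(G)=p^*$.

(ii) Let $\pi$ and $\pi'$ be optimal for $G$ and $G'$, with loads $p$ and $p'$. Suppose that $A=\{v\in V(G'):p'(v)>p(v)\}$ is nonempty. Then some edge $e$ of $G'$ sends more mass to $A$ under $\pi'$ than under $\pi$. This edge has endpoints $v\in A$ and $v'\notin A$, and $\pi'_{ev}>\pi_{ev}$. It follows that $\pi'_{ev}>0$ and $\pi_{ev'}>0$. Applying (4) in both graphs gives the contradiction
$$p(v)<p'(v)\le p'(v')\le p(v')\le p(v).$$

(iii) The product of two assignments that satisfy (4) also satisfies (4). ∎

In particular, if an assignment has all loads equal, then these loads are the prices.

*Proof of Theorem 3.2.* We have $\mu(G-h)\le\mu(G)\le k$. By Lemma 3.1(i), applied to $G-h$, the vertex $v$ lies in a set $U\not\ni h$ that spans $k|U|$ edges. A min-max assignment on $G$ has loads at most $k$, so these edges use up the capacity of $U$. The share of $\{h,v\}$ at $v$ is therefore zero. ∎

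## Appendix B: Proof of the Lower Bound

### B.1 Proof of Theorem 4.2

Call a set $Z$ *regular* if it has exactly one point in each small cell and at least three points in each long cell. Call a sample $S$ *typical* if its points are distinct, they form a regular set, and at least $Kd/6$ fronts contain no point of $S$. These notions do not depend on $(a,b)$.

We use three lemmas. In the first, $Q_\rho$ denotes the square formed by the traces of $Q$.

**Lemma B.1.** *Let $Z$ be regular, and let $W$ be the one-inclusion graph of $\mathcal W_c$ on $Z$.*

*(a) If $c$ is active, then $\mu(W)\le2$ and $p_W(\emptyset)\ge2$.*

*(b) If $c$ is inactive, then $W$ has an assignment with loads at most $2$ in which $Q_\rho$ receives only its own four edges, and each vertex of $Q_\rho$ has load $1$.*

**Lemma B.2.** *Let $Z$ be regular, and suppose that $c$ is the only active color. Let $G$ be the one-inclusion graph of $\mathcal H_{d,n,K}$ on $Z$. Then $\mu(G)\le d+2$. Moreover, if $x$ is the first point of $Z$ in a handle of color $c$, then $p_{G-\emptyset}(\{x\})\ge d+2$.*

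**Lemma B.3.** *If $n$ exceeds an absolute constant and the cells fit in the domain, then $S\sim P^n$ is typical with probability at least $1/200$.*

We deduce the theorem first and prove the lemmas afterwards.

*Proof of Theorem 4.2.* Let $K$ be the largest power of two that is smaller than $1/(400\delta)$. Then
$$K\ge2,\qquad \frac1{800\delta}\le K\le\frac{n}{400\,d\ln n}.$$
The cells fit if $3+(K(2d+1)+17m)M\le n$. Since $M\le7\ln n$, we have $K(2d+1)M\le21n/400$. Also $17mM=O(\sqrt n\ln n)$. So the cells fit once $n\ge n_0$, for an absolute constant $n_0$.

Define the *syndrome* of a typical sample $S$ as
$$\Big(\sum_{y\in S\cap R}\mathrm{col}(y),\ \ |S\cap R|\bmod2\Big)\in\mathbb F_2^r\times\mathbb F_2 .$$
There are $2K$ possible syndromes. By Lemma B.3, there is a pair $(a,b)$ such that $S$ is typical and has syndrome $(a,b)$ with probability at least $1/(400K)>\delta$. Use this pair to define $\mathcal H_{d,n,K}$, and fix any such $S$.

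Let $x$ lie in a front that contains no point of $S$, and put $Z=S\cup\{x\}$. The set $Z$ is regular, and $x$ is its first point in the handle containing $x$. For every color $c$,
$$\sum_{y\in Z\cap R}\big(\mathrm{col}(y)+c\big)=a+bc+\mathrm{col}(x)+c .$$
By (3), the only active color is $\mathrm{col}(x)$. Lemma B.2 and Theorem 3.2, with $k=d+2$, show that every min-max assignment gives the edge $\{\emptyset,\{x\}\}$ entirely to $\emptyset$. The algorithm therefore predicts $1$ at $x$, which is a mistake. Each front has probability $1/n$, so
$$\mathrm{err}(S)\ge\frac{Kd}{6n}\ge\frac d{4800\,\delta n}.$$

Finally, translate the countably many classes $\mathcal H_{d,n,K}$ used above to disjoint intervals of $\mathbb N$, and let $\mathcal H_d$ be their union. On points from one block, the concepts of all other blocks have trace $\emptyset$, which is already a vertex. The graphs analyzed above are therefore unchanged. Unions of $k$ intervals have VC dimension $2k$, which gives the stated bound. ∎

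### B.2 Proofs of the helper lemmas

*Proof of Lemma 4.1.* Let $y_1,\dots,y_N$ be the handle points whose color is not $c$, so that $N\le n^3$.

**The branching program.** Take nodes $(j,\sigma)$ for $0\le j\le N$ and $\sigma\in\mathbb F_2^r$. For $j\ge1$, join $(j-1,\sigma)$ to $(j,\sigma)$ by a switch $\bar y_j$, and to $(j,\sigma+\mathrm{col}(y_j)+c)$ by a switch $y_j$. For any $Z$, the edges that are on form $K$ disjoint paths. The path from $(0,0)$ ends at $(N,\sigma)$, where $\sigma$ is the left side of (3). Attach a triangle of wires at $(N,a+bc)$, using two new nodes. The resulting graph satisfies (iii), with $(0,0)$ in place of $\rho$. Since $K\le n/4$, it has at most $n^4$ nodes and at most $n^4$ edges.

**A drawing in three dimensions.** Number the nodes from $0$, starting with $(0,0)$, and number the edges $1,\dots,E$. Represent node $v$ by the path of wires through $(0,v,0),\dots,(E,v,0)$. Represent edge number $e$, with endpoints $v<v'$, by the path
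$$(e,v,0),\ (e,v,1),\ (e,v+1,1),\ \dots,\ (e,v',1),\ (e,v',0).$$
The second edge of this path has the type and label of $e$, and its other edges are wires. The paths of different edges are vertex-disjoint, which gives (ii). Deleting all the second edges leaves one tree of wires for each node. Contracting these trees recovers the branching program, so (iii) is preserved.

**Folding.** The grid $\{0,\dots,m\}^8$ has more than $n^4$ vertices. It has a Hamiltonian path $\phi(0),\phi(1),\dots$ that starts at the origin. The map $(e,v,z)\mapsto(1,\phi(e),\phi(v),z)$ is injective and takes grid edges to grid edges. Apply it to the drawing, and add a wire from $\rho$ to $(1,0,\dots,0)$. This gives (i) and preserves (ii) and (iii). ∎

*Proof of Lemma B.1.* We identify the graph $W$, analyze the part of it that lies above each edge of $\Gamma_c$, and then combine these parts.

**Addresses.** The trace of an address is determined by the number of points of $Z$ that it contains on each of the $18$ axes. The Hamming distance between two such traces is the $\ell_1$ distance between their count vectors. Call a count a *breakpoint* if it corresponds to a whole number of cells. By regularity, distinct breakpoints on one axis differ by at least $3$.

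A vertex of $\Gamma_c$ has only breakpoints as counts. Any other address trace has exactly one count that is not a breakpoint, and it lies in the interior of a unique edge of $\Gamma_c$. If two address traces are adjacent, then one of them has a non-breakpoint in the coordinate where they differ. Both then lie on the same edge of $\Gamma_c$. So the address traces induce a subdivision of $\Gamma_c$, in which every edge becomes a path of length at least $3$.

**Links.** Addresses and fibers use disjoint parts of the domain. A vertex of $W$ is thus a pair consisting of an address trace and a fiber trace. Two pairs are adjacent when they agree in one entry and are adjacent in the other. We have $F(e)\subseteq F(v)$ whenever $v$ is an endpoint of $e$. Hence the fiber traces above $v$ are exactly those of $F(v)$, and the fiber traces above an interior address of $e$ are exactly those of $F(e)$.

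Each of $s,t,u$ is a single coordinate on $Z$. So the traces of $Q$ form a square $Q_v$ above each vertex $v$. For an edge $e=\{v,v'\}$, let $D_e$ be the set of vertices of $W$ above its interior addresses. If $e$ is a switch, add to $D_e$ the vertices above $v$ and $v'$ that lie outside $Q_v\cup Q_{v'}$. Let $E_e$ be the set of edges of $W$ that meet $D_e$.

No two switches share a vertex. Therefore the sets $Q_v$ and $D_e$ partition the vertices of $W$, and the sets $E(Q_v)$ and $E_e$ partition its edges. Every edge of $E_e$ lies within $D_e\cup Q_v\cup Q_{v'}$.

**Edges that are on.** We claim the following for an edge $e$ that is on, and for either choice of its endpoint $v$:

$(*)$ The edges of $E_e\cup E(Q_v)$ can be assigned so that every vertex of $D_e\cup Q_v$ has load exactly $2$, and $Q_{v'}$ receives nothing.

Work in the graph formed by these edges. It suffices to partition $D_e\cup Q_v$ into squares $\Sigma_1,\Sigma_2,\dots$ such that each vertex of $\Sigma_i$ has exactly one neighbor in $Q_{v'}\cup\Sigma_1\cup\dots\cup\Sigma_{i-1}$. Each vertex then takes the edge to that neighbor, and the edges of each square are split evenly. Let $v'=a_0,a_1,\dots,a_k=v$ be the address traces along $e$.

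- If $e$ is a wire, take the copies of $Q$ above $a_1,\dots,a_k$.
- If $e$ is a switch $\bar y$, then $y\notin Z$, and $F(e)$ has the same traces as $\{q\cup u:q\in Q\}$. Take the copies of this square above $a_0,\dots,a_k$, followed by $Q_v$.
- If $e$ is a switch $y$, then $y\in Z$, and the fibers above $a_0$ and $a_k$ are three-dimensional cubes. First take $\{q\cup\{y\}:q\in Q\}$ above $a_0$. Then take $\langle s,\{y\}\rangle$ above $a_1,\dots,a_k$. Finally take $\{f\cup t:f\in\langle s,\{y\}\rangle\}$ above $a_k$.

This proves $(*)$.

**Edges that are off.** We claim that $E_e$ can then be assigned within $D_e$, with loads at most $2$.

- If $e$ is a switch $\bar y$, then $y\in Z$. The traces of $F(e)$ are at distance at least $2$ from those of $Q$. So $D_e$ is a separate component of $W$, equal to the product of a path and a square. Each factor has an assignment with loads at most $1$, and we take their product.
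- If $e$ is a switch $y$, then $y\notin Z$. The fiber above each interior address collapses to the single edge $\langle s\rangle$. So $E_e$ consists of two rails along $a_0,\dots,a_k$ and a rung at each of $a_1,\dots,a_{k-1}$. Split each rung evenly. On each rail, give $a_0a_1$ to $a_1$, split $a_1a_2$ evenly, and give $a_ia_{i+1}$ to $a_i$ for $2\le i<k$. Since $k\ge3$, only interior vertices receive mass. Each receives at most $\tfrac12+\tfrac32=2$.

**Assembly.** Each component of the live subgraph has at most one cycle, so its edges can be matched to distinct endpoints. In a component with a cycle, every vertex is matched. In a tree, we may choose which vertex is unmatched, and we choose $\rho$ if the tree contains it.

Apply $(*)$ to each edge that is on, with its matched endpoint as $v$. Use the assignments above for the edges that are off. For each unmatched vertex $v$, split the edges of $Q_v$ evenly. This assigns every edge of $W$, and all loads are at most $2$.

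If $c$ is inactive, then $\rho$ is unmatched, which proves (b). If $c$ is active, consider the subgraph $W'$ formed by the squares $Q_v$ and the edge sets $E_e$ of the live component of $\rho$. Our assignment restricts to an assignment on $W'$ with all loads equal to $2$. Thus $p_{W'}\equiv2$, and Lemma 3.1(ii) gives $p_W(\emptyset)\ge2$. This proves (a). ∎

*Proof of Lemma B.2.* We describe a single petal, and then show how the petals meet.

**Lollipops.** For any color $c'$, let $L_{c',i}$ and $W_{c'}$ be the one-inclusion graphs of $\mathcal L_{c',i}$ and $\mathcal W_{c'}$ on $Z$. A proper nonempty prefix and a proper nonempty suffix of $B_{c',i}\cap Z$ differ at both its first and its last point. Hence $L_{c',i}$ is a path from the leaf $\emptyset$ to $R_{c',i}\cap Z$, with a single cycle attached at that end.

Split the cycle edges evenly, and give each path edge to its endpoint nearer $\emptyset$. All loads then equal $1$, and this remains true after the leaf is deleted. So all prices equal $1$, both in $L_{c',i}$ and in $L_{c',i}-\emptyset$.

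By Lemma 4.1(ii), the network and the $d$ lollipops of a petal use pairwise disjoint parts of the domain. The graph of the petal is therefore
$$G_{c'}=L_{c',1}\,\square\,\cdots\,\square\,L_{c',d}\,\square\,W_{c'} .$$

**How petals meet.** Every petal contains the square $Q_0$ formed by the traces of $Q$. Let $f'$ and $f''$ be vertices outside $Q_0$ in the petals of two different colors $c'$ and $c''$. We claim that they differ in at least two points.

No concept of $\mathcal P_{c''}$ meets $A_{c'}$. So the claim holds if $f'\supseteq A_{c'}\cap Z$, and likewise if $f''\supseteq A_{c''}\cap Z$. Otherwise both addresses lie on their stems, where the fiber is $Q$. Then, outside $s\cup t$, the trace $f'$ is a nonempty subset of the private cells of $c'$, and $f''$ is a nonempty subset of the private cells of $c''$. The claim follows.

Thus $G$ is obtained by gluing the graphs $G_{c'}$ along $Q_0$, and it has no further edges.

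**The bound on $\mu(G)$.** On the active petal, take the product of the lollipop assignments and an assignment on $W_c$ with loads at most $2$, which exists by Lemma B.1(a). Its loads are at most $d+2$.

On an inactive petal, start with the product of the lollipop assignments and the assignment of Lemma B.1(b). All loads are at most $d+2$, and vertices whose network coordinate lies in $Q_\rho$ have load exactly $d+1$. Apart from edges inside $Q_0$, each vertex of $Q_0$ receives only its $d$ lollipop edges. Move each of these $4d$ edges to its other endpoint. Those endpoints are distinct and have their network coordinate in $Q_\rho$, so their loads become $d+2$.

Now $Q_0$ receives from this petal only its own four edges. These are already assigned in the active petal, so we discard them here. Combining the petals gives $\mu(G)\le d+2$.

**The price of $\{x\}$.** By symmetry, assume that $x\in R_{c,1}$. The graph
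$$(L_{c,1}-\emptyset)\,\square\,L_{c,2}\,\square\,\cdots\,\square\,L_{c,d}\,\square\,W_c$$
is a subgraph of $G-\emptyset$ and contains $\{x\}$. By Lemma 3.1(iii) and Lemma B.1(a), the price of $\{x\}$ in this subgraph is $d+p_{W_c}(\emptyset)\ge d+2$. Lemma 3.1(ii) completes the proof. ∎

*Proof of Lemma B.3.* Each small cell has probability $1/n$. For $n\ge20$, the probability that each of them receives exactly one draw is
$$\frac{n(n-1)(n-2)}{n^3}\Big(1-\frac3n\Big)^{n-3}\ge\frac{(n-1)(n-2)}{n^2}\,e^{-3}\ge\frac1{25}.$$
Given this event, the other $n-3$ draws are independent and uniform outside the small cells. A fixed front is then empty with probability $(1-\frac1{n-3})^{n-3}\ge\frac13$. The fraction of empty fronts lies in $[0,1]$ and has mean at least $1/3$, so it is at least $1/6$ with probability at least $1/5$. The two conditions therefore hold together with probability at least $1/125$.

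Two draws coincide with probability at most $\binom n2n^{-3}\le1/(2n)$. A fixed long cell receives at most two draws with probability at most
$$(1+M+M^2)(1-M/n)^{n-2}\le3M^2e^{-M/2}\le3M^2n^{-3}.$$
There are at most $n$ long cells. Hence $S$ is typical with probability at least $\frac1{125}-\frac1{2n}-\frac{3M^2}{n^2}$, which exceeds $1/200$ for large $n$. ∎

## Appendix C: Proof of Theorem 4.3

We use the main theorem of Aden-Ali et al. (2023b), specialized to the $0/1$ loss.

**Theorem C.1** (Aden-Ali et al., 2023b). *There is an absolute constant $C_0$ with the following property. Let $f$ be a predictor that is symmetric in its training sample and makes at most $d$ leave-one-out mistakes on every realizable sample. Let $N$ be a multiple of $4$, and let $S_{\le j}$ denote the first $j$ of $N$ i.i.d. realizable examples. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
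$$\sum_{j=N/4}^{N-1}\mathrm{err}_f(S_{\le j})\le C_0\big(d+\ln(2/\delta)\big).$$

*Proof of Theorem 4.3.* Let $f$ be any deterministic min-max one-inclusion graph algorithm for $\mathcal H$. It satisfies the hypotheses of Theorem C.1. For $n\le2$ we use $f$ itself, since the error bound is then trivial. For $n\ge3$, put $\theta=\gamma/4$ and
$$T=\{j\in\mathbb Z:(1-\theta)(n+1)\le j+1\le n+1\}.$$
Then $|T|\ge\theta(n+1)$ and $(1-\theta)^{-2}\le1+\gamma$.

**A fractional assignment.** Let $g$ be the randomized predictor that draws $j$ uniformly from $T$ and runs $f$ on $j$ training examples chosen uniformly without replacement. Fix $Z\in\mathcal X^{n+1}$. For an edge $e\ni v$ of $G_Z$ in coordinate $i$, let $\pi_{ev}$ be the probability that $g$, trained on the other coordinates of $v$, fails to predict $v_i$. The two endpoints give the same training sample, so $\pi$ is an assignment.

Choosing a uniform index and then $j$ other indices is the same as choosing $j+1$ indices and leaving out a uniform one. The leave-one-out bound for $f$ therefore gives
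$$w_v\le\max_{j\in T}\frac{(n+1)d}{j+1}\le\frac d{1-\theta}.$$

**Rounding.** Move every share smaller than $\theta$ to the other endpoint of its edge. Each remaining share grows by a factor of at most $1/(1-\theta)$, so all loads are at most $(1+\gamma)d$. By the integrality of flows, there is an orientation with out-degree at most $\lceil(1+\gamma)d\rceil$ that gives each edge to an endpoint whose share is still positive. Fix one for each multiset $Z$.

An edge $e$ goes to $v$ only if its original share satisfies $\pi_{ev}\ge\theta$. So the resulting algorithm errs at a point only if $g$ errs there with probability at least $\theta$. Put $Y(S)=\sum_{j\in T}\mathrm{err}_f(S_{\le j})$, and let $S^\tau$ be a uniformly random reordering of $S$. Then
$$\mathrm{err}(S)\le\frac{\mathrm{err}_g(S)}\theta=\frac{\mathbb E_\tau Y(S^\tau)}{\theta|T|}\le\frac{\mathbb E_\tau Y(S^\tau)}{\theta^2(n+1)}.\tag{5}$$

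**Concentration.** Let $N$ be the least multiple of $4$ that exceeds $n$. Since $n\ge3$, we have $T\subseteq[N/4,N-1]$. Extend $S$ to $N$ i.i.d. examples and apply Theorem C.1. The variable $V=Y/C_0-d$ satisfies $\Pr(V>z)\le2e^{-z}$ for all $z\ge0$. Hence
$$\mathbb E\,e^{V/2}\le1+\int_0^\infty e^{-z/2}\,dz=3 .$$
Every reordering of $S$ has the same distribution as $S$, so Jensen's inequality gives $\mathbb E\exp\big(\tfrac12\mathbb E_\tau V(S^\tau)\big)\le3$. By Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_\tau Y(S^\tau)\le C_0\big(d+2\ln(3/\delta)\big).$$
Substituting this bound and $\theta=\gamma/4$ into (5) proves the theorem. ∎
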